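# Permutation Recovery in Gaussian Noise: The Linear Regime for Non-Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ordering of $n$ data points is to be recovered from an observation corrupted by correlated Gaussian noise. For standard Gaussian data, Jeong, Dytso, Cardone and Poor found the noise covariances for which the optimal decoder sorts an affine function of the observation. They asked what this *linear regime* is for other exchangeable data.

For $n\ge3$, we determine it for every atomless i.i.d. law, with no assumption on densities or moments. Unless the law is Gaussian, the regime consists exactly of the covariances $aI_n+b\mathbf 1\mathbf 1^T$. We also characterize it for every tie-free exchangeable law with a positive $C^1$ density near one point of the diagonal. In this class it is always contained in a Gaussian linear regime. Equality holds exactly when the sample mean is Gaussian and independent of the residuals. The i.i.d. classification fails for $n=2$.

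## I. Introduction

A system that ranks noisy or privatized scores must choose among $n!$ orderings. This is cheap when the optimal choice is obtained by applying one affine map and sorting. Scores are rarely Gaussian, so we ask: *for which pairs of data distribution and noise covariance is such a decoder optimal?*

### A. Related Work

The closest result is [1, Theorem 1]. For data $\mathcal N(0,I_n)$, it states that the optimal decoder is linear exactly when the posterior covariance is isotropic on the sum-zero hyperplane. The extension to exchangeable data is posed as a problem in [1, Section IV-E]. Earlier work on ordering by linear predictors concerns jointly Gaussian or elliptical models [5], [6].

For other data laws, the results known to us are sufficient conditions. Sorting the observation is optimal for exchangeable data in isotropic Gaussian noise; see [2], [3]. Optimality of the linear decoder under noise laws used in privacy is shown in [4]. These results do not determine which Gaussian noise covariances admit a linear optimal decoder.

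In scalar estimation, Barnes, Dytso, Liu and Poor [7] proved that only Gaussian priors have a linear conditional median. We use two ideas that appear there. One is to absorb a Gaussian factor into the prior to obtain a translation-invariant equation. The other is to seek counterexamples among periodically modulated Gaussians. Our comparison of adjacent transpositions is a classical device in ranking theory [8].

### B. Contributions

1. We extend the characterization in [1] from one data law to all atomless i.i.d. laws, including singular ones (Theorem 1). A single non-exchangeable noise covariance with a linear optimal decoder forces the data to be Gaussian.
2. We give a necessary and sufficient condition for exchangeable laws that are regular near one diagonal point. We also identify those for which the Gaussian answer holds unchanged (Theorem 2).
3. We show that $n\ge3$ is needed, and that the test at the origin proposed in [1] for exchangeable data is not sufficient.

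The proofs do not use the theorem of [1].

### C. Paper Organization

Section II sets up the model, and Section III describes the boundaries of linear decision regions. Section IV states and discusses the theorems, which are proved in Section V. Section VI concludes. Auxiliary proofs are in the appendices.

## II. Notation and Problem Formulation

**Notation.** The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$, the all-ones vector is $\mathbf 1$, and $\bar x=\mathbf 1^Tx/n$. The orthogonal projection onto $\mathcal W=\mathbf 1^\perp$ is $\Pi$. The derivative in direction $z$ is $\partial_z$, and $C_c$ denotes continuous functions of compact support.

The data vector $\mathbf X\in\mathbb R^n$ has law $\rho$. Throughout, $\mathbf X$ is exchangeable, $\Pr(X_1=X_2)=0$, and $\bar X$ is not almost surely constant. For i.i.d. data, these assumptions say exactly that the common law is atomless. We observe $\mathbf Y=\mathbf X+\mathbf N$, where $\mathbf N\sim\mathcal N(0,K)$ is independent of $\mathbf X$ and $K\succ0$. Unless stated otherwise, $n\ge3$.

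For a permutation $\pi$, let $\mathcal H_\pi=\{x:x_{\pi_1}\le\dots\le x_{\pi_n}\}$. Put $J=K^{-1}$, $q(x)=x^TJx/2$, and
$$F_\pi(\theta)=\int_{\mathcal H_\pi}e^{\theta^Tx-q(x)}\,d\rho(x).$$
These functions are real analytic on $\mathbb R^n$. The posterior probability of $\mathcal H_\pi$ given $\mathbf Y=y$ is proportional to $F_\pi(Jy)$. Hence the optimal decision regions are
$$\mathcal R_\pi=\{y:F_\pi(Jy)\ge F_\tau(Jy)\text{ for all }\tau\}.$$

As in [1], the *linear regime* $\mathcal L(\mathbf X)$ is the set of $K$ for which there are $A$ and $b$ with $\mathcal R_\pi=A\mathcal H_\pi+b$ for all $\pi$. The regions cover $\mathbb R^n$, so $A$ is invertible.

For $v>0$, let $\Sigma_v=(K^{-1}+I_n/v)^{-1}$, and define
$$\mathcal E=\{K\succ0:K\in\operatorname{span}(I_n,\mathbf 1\mathbf 1^T)\},$$
$$\mathcal G_v=\{K\succ0:\Pi\Sigma_v\Pi=\gamma\Pi\text{ for some }\gamma>0\}.$$
Then $\mathcal E\subset\mathcal G_v$, and these families have dimensions $2$ and $n+1$. In this notation, [1, Theorem 1] identifies the linear regime of $\mathcal N(0,I_n)$ as $\mathcal G_1$.

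## III. Optimal Decision Regions

Fix an ordered pair $i\ne j$. Suppressing the pair from the notation, set
$$d=e_j-e_i,\qquad \mathcal V=d^\perp,\qquad t=t(x)=\tfrac12(x_j-x_i),\qquad x^\circ=x-td.$$
Thus $x^\circ\in\mathcal V$ replaces $x_i$ and $x_j$ by their average, and $Sx=x^\circ-td$ exchanges them. For $p\in\mathcal V$, let $r(p)=\min_{k\ne i,j}|p_k-p_i|$. The set
$$\mathcal A=\{x:0<t(x)<r(x^\circ)\}$$
is the event that $j$ immediately follows $i$ in the ordering.

If $j$ immediately follows $i$ in $\pi$, let $\pi'$ be obtained by exchanging them. An affine hyperplane is a *wall* for $(i,j)$ if $F_\pi=F_{\pi'}$ on it for every such $\pi$. The next three propositions are proved in Appendices A–C.

**Proposition 1.**

(a) If $A$ is invertible and $A\mathcal H_\pi+b\subseteq\mathcal R_\pi$ for all $\pi$, then every pair has a wall.

(b) Let $s:\mathbb R^n\to\mathbb R^n$ be affine. Suppose that, for every pair, $\partial_d(s_j-s_i)>0$ and $\{s_i=s_j\}$ is a wall. Then $\mathcal R_\pi=\{y:s(Jy)\in\mathcal H_\pi\}$ for all $\pi$.

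Exchangeability alone restricts the direction of a wall.

**Proposition 2.** Every wall has the form $\{\theta:w^T\theta=\beta\}$ with $w=d+c\mathbf 1$ and $c,\beta\in\mathbb R$.

A wall with $c\neq0$ produces a translation-invariant measure.

**Proposition 3.** Let $w=d+c\mathbf 1$ and $\mathcal T=\{\theta:w^T\theta=\beta\}$. Define $a(p)=w^TJp-\beta$ on $\mathcal V$.

(a) If $c=0$, then $\mathcal T$ is a wall if and only if $a\equiv0$.

(b) Suppose $c\ne0$. Let $Q$ be any polynomial of degree at most two on $\mathcal V$ with $c\,\partial_{\mathbf 1}Q=-a$. Put $\kappa=w^TJd/2$ and $\omega(x)=e^{Q(x^\circ)-\kappa t^2}$. Then $\mathcal T$ is a wall if and only if
$$\int_{\mathcal A}\big[G(x^\circ+ct\mathbf 1)-G(x^\circ-ct\mathbf 1)\big]\,\omega(x)\,d\rho(x)=0\quad\text{for all }G\in C_c(\mathcal V).\tag{1}$$
In that case, the nonzero locally finite measure $\nu$ on $\mathcal V$ defined by
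$$\int\psi\,d\nu=\int_{\mathcal A}\int_{-|c|t}^{|c|t}\psi(x^\circ+s\mathbf 1)\,ds\;\omega(x)\,d\rho(x)\tag{2}$$
is invariant under all translations along $\mathbf 1$.

## IV. Main Results and Discussion

**Theorem 1.** Let $n\ge3$, and let $X_1,\dots,X_n$ be i.i.d. with an arbitrary atomless law $P$. The following are equivalent.

1. $K\in\mathcal L(\mathbf X)$.
2. Either $K\in\mathcal E$, or $P=\mathcal N(m,v)$ for some $m,v$ and $K\in\mathcal G_v$.
3. Either $\mathcal R_\pi=\mathcal H_\pi$ for all $\pi$, or $P=\mathcal N(m,v)$ for some $m,v$ and $\mathcal R_\pi=m\mathbf 1+(K+vI_n)\mathcal H_\pi$ for all $\pi$.

Call $\mathbf X$ *regular* on an open interval $\mathcal I$ if the restriction of $\rho$ to $\mathcal I^n$ has a strictly positive $C^1$ density $f$. The interval may be arbitrarily short, and no smoothness is assumed outside the cube.

For $K\in\mathcal G_v$, define $c_{ij}$ by
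$$\Sigma_v(e_j-e_i)=\gamma\,(e_j-e_i+c_{ij}\mathbf 1).$$
Given $m$ and $v$, let $\mathrm B(c,\kappa)$ denote condition (1) with
$$\omega(x)=\exp\Big(\frac{n(\bar x-m)^2}{2v}-\kappa t^2\Big).$$
This is a condition on the data law alone. It does not depend on the pair, and it is trivially true for $c=0$.

**Theorem 2.** Let $n\ge3$, and let $\mathbf X$ be regular on $\mathcal I$. Then $\mathcal L(\mathbf X)=\mathcal E$ unless, for some $m\in\mathbb R$ and $C,v>0$,
$$f(u\mathbf 1)=Ce^{-n(u-m)^2/(2v)}\quad\text{for all }u\in\mathcal I.\tag{3}$$
If (3) holds, then:

1. $\mathcal E\subseteq\mathcal L(\mathbf X)\subseteq\mathcal G_v$.
2. A matrix $K\in\mathcal G_v$ lies in $\mathcal L(\mathbf X)$ if and only if $\mathrm B(c_{ij},\,1/\gamma-1/v)$ holds for all $i\ne j$. In that case $\mathcal R_\pi=m\mathbf 1+(K+vI_n)\mathcal H_\pi$.
3. $\mathcal L(\mathbf X)=\mathcal G_v$ if and only if $\bar X\sim\mathcal N(m,v/n)$ and $\bar X$ is independent of $\mathbf X-\bar X\mathbf 1$.

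**Remark 1.** In both theorems, if $K\notin\mathcal L(\mathbf X)$, then sorting any invertible affine function of $\mathbf Y$ has strictly suboptimal error probability. Indeed, optimality and continuity would give the inclusion in Proposition 1(a), and our necessity proofs use only the existence of walls.

### A. The Spectrum and Memoryless Noise

If $K\in\mathcal G_v$, then $\Sigma_v$ acts as $\gamma$ on $\mathcal W\cap(\Sigma_v\mathbf 1)^\perp$, which has dimension at least $n-2$. So $K$ has at most three distinct eigenvalues. If $K$ is also diagonal, any two diagonal entries of $\Sigma_v$ sum to $2\gamma$, and hence $K$ is scalar.

These restrictions were found in [1] for Gaussian data. They now hold for all atomless i.i.d. data and all regular exchangeable data. Often much more is forced. For example, multivariate Student data violate (3), so their linear regime is $\mathcal E$.

### B. Both Inclusions Can Be Strict

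Let $\mathbf Z$ be a uniformly random rearrangement of $(1,\dots,n)$. Let $U$ be independent of $\mathbf Z$, with density proportional to $e^{-nu^2/2}(2+\cos2\pi u)$. Take $\rho$ to be the equal mixture of $\mathcal N(0,I_n)$ and the law of $U\mathbf 1+\Pi\mathbf Z$.

Only the first component charges $(0,1)^n$, so (3) holds with $(m,v)=(0,1)$. That component satisfies every $\mathrm B(c,\kappa)$. For the second component, $t=1/2$ on $\mathcal A$, and $\mathrm B(c,\kappa)$ says that $c$ is a period of $2+\cos2\pi u$. Therefore
$$\mathcal L(\mathbf X)=\{K\in\mathcal G_1:c_{ij}\in\mathbb Z\text{ for all }i\ne j\}.$$
The matrices (7) below, with $c=2$ and $c=1/2$, show that this set lies strictly between $\mathcal E$ and $\mathcal G_1$.

### C. The Test at the Origin Does Not Extend

For standard Gaussian data, linearity is equivalent to all orderings being equally likely given $\mathbf Y=0$. The discussion in [1, Section IV-E] states the same criterion for exchangeable data. It is not sufficient there.

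**Proposition 4.** Let $n=3$, and let the data be i.i.d., atomless, symmetric about zero and non-Gaussian. There is $K\notin\mathcal L(\mathbf X)$ with $0\in\bigcap_\pi\mathcal R_\pi$.

*Proof.* Let $M_k(J)$ be the integral of $e^{-q}\,d\rho$ over the event that $x_k$ is the median. By central symmetry, $F_\pi(0)=M_{\pi_2}/2$. At $J=I_3$, the three $M_k$ agree.

At this point, the derivative of $M_k$ in direction $(e_j-e_i)(e_j-e_i)^T$ equals $-\alpha_1$ if $k\notin\{i,j\}$ and $-\alpha_2$ otherwise. Here $\alpha_1>\alpha_2$, because the range of three distinct numbers exceeds both gaps. Thus $(M_1-M_3,M_2-M_3)$ has surjective differential, and its zero set near $I_3$ is a four-dimensional manifold of symmetric matrices. By Theorem 1, the linear regime is two-dimensional. ∎

### D. Two Data Points

**Proposition 5.** For $n=2$, there is a non-Gaussian i.i.d. law with a positive $C^1$ density whose linear regime contains a matrix outside $\mathcal E$.

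The proof is in Appendix D. Thus the restriction $n\ge3$ in Theorem 1 is sharp.

## V. Proofs of Theorems 1 and 2

We use the following observation twice. If all vectors $e_j-e_i$ are eigenvectors of a symmetric matrix, then the matrix is scalar on $\mathcal W$. Indeed, the vectors $e_j-e_1$ span $\mathcal W$ and are pairwise non-orthogonal.

### A. Walls with $c=0$

If $K\in\mathcal E$, then $Jd\in\mathbb Rd$ for every pair. By Proposition 3(a), $\{\theta_i=\theta_j\}$ is a wall. Proposition 1(b) with $s(\theta)=\theta$ gives $\mathcal R_\pi=K\mathcal H_\pi=\mathcal H_\pi$. Hence $\mathcal E\subseteq\mathcal L(\mathbf X)$.

Conversely, suppose every pair has a wall with $c=0$. Proposition 3(a) gives $Jd\in\mathcal V^\perp=\mathbb Rd$ for every pair. So $J$ is scalar on $\mathcal W$, and $K\in\mathcal E$. By Propositions 1 and 2,
$$K\in\mathcal L(\mathbf X)\setminus\mathcal E\quad\Longrightarrow\quad\text{some pair has a wall with }c\ne0.\tag{4}$$

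### B. Proof of Theorem 2

**Lemma 1.** Let $\mathbf X$ be regular on $\mathcal I$, and suppose a pair has a wall with $c\ne0$. Then (3) holds, and
$$a(p)=-\frac{cn}{v}(\bar p-m)\quad\text{on }\mathcal V.\tag{5}$$

*Proof.* On $\mathcal I^n$, the function $\Phi=f\omega$ is positive, $C^1$ and invariant under $S$. In (2), only points $x$ within $O(r(p))$ of $p$ contribute at $p$. Hence, near each $u\mathbf 1$ with $u\in\mathcal I$, the measure $\nu$ has a continuous density equal to a fixed constant times
$$\int_0^{r(p)}\int_{-|c|t}^{|c|t}\Phi(p+s\mathbf 1+td)\,ds\,dt.$$

Take $p=u\mathbf 1+\varepsilon z$, where $z\in\mathcal V\cap\mathcal W$ and $r(z)>0$. The domain of integration is symmetric in $s$, and $\partial_d\Phi(u\mathbf 1)=0$. As $\varepsilon\downarrow0$, the integral therefore equals
$$|c|\,\varepsilon^2r(z)^2\big[\Phi(u\mathbf 1)+\varepsilon\,\partial_z\Phi(u\mathbf 1)+o(\varepsilon)\big].$$
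By translation invariance, both $\Phi(u\mathbf 1)$ and $\partial_z\Phi(u\mathbf 1)$ are constant in $u\in\mathcal I$.

Symmetry of $f$ gives $\partial_zf(u\mathbf 1)=0$. Thus $\partial_zQ(u\mathbf 1)=\partial_z\log\Phi(u\mathbf 1)$ is constant in $u$, and so $\partial_za=-c\,\partial_z\partial_{\mathbf 1}Q=0$. Such $z$ are dense in $\mathcal V\cap\mathcal W$, so $a(p)$ depends only on $\bar p$. We may therefore choose $Q(p)=Q_0(\bar p)$ with $\deg Q_0\le2$. For this choice, constancy of $\Phi(u\mathbf 1)$ gives $f(u\mathbf 1)\propto e^{-Q_0(u)}$.

It remains to show that the coefficient of $u^2$ in $Q_0$ is positive. Otherwise $Q_0$ is bounded above on a half-line. Choose $R$ so that the cylinder $\{\|\Pi p\|\le R\}$ has positive $\nu$-measure. Points $x$ contributing to this cylinder satisfy $t\le2R$. Since $\rho$ is finite, (2) gives finite mass to the part of the cylinder where $\bar p$ lies in the half-line. This contradicts translation invariance.

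So $Q_0(u)=n(u-m)^2/(2v)+\text{const}$ with $v>0$, which gives (3) and (5). ∎

By (4) and Lemma 1, $\mathcal L(\mathbf X)=\mathcal E$ if (3) fails. Assume now that (3) holds. It determines $m$ and $v$ uniquely.

*Statement 1.* Let $K\in\mathcal L(\mathbf X)$. The wall of every pair satisfies (5), by Lemma 1 if $c\ne0$ and by Proposition 3(a) if $c=0$. Since $w^Tp=cn\bar p$ on $\mathcal V$, identity (5) is equivalent to
$$(J+I_n/v)\,w\in\mathbb Rd,\qquad\beta=-cnm/v.\tag{6}$$
Hence $\Sigma_vd$ is a multiple of $d+c\mathbf 1$, and every $d$ is an eigenvector of $\Pi\Sigma_v\Pi$. It follows that $K\in\mathcal G_v$ and $c=c_{ij}$.

*Statement 2.* For $K\in\mathcal G_v$, put $s(\theta)=\Sigma_v(\theta+m\mathbf 1/v)$. Then
$$s_j-s_i=\gamma(w^T\theta-\beta),\qquad w=d+c_{ij}\mathbf 1,\qquad\beta=-c_{ij}nm/v.$$
If $K\in\mathcal L(\mathbf X)$, the preceding argument shows that the hyperplanes $\{s_i=s_j\}$ are walls. Conversely, suppose they are walls. Proposition 1(b) and the identity
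$$s(Jy)=m\mathbf 1+v(K+vI_n)^{-1}(y-m\mathbf 1)$$
give the stated regions, so $K\in\mathcal L(\mathbf X)$.

For these hyperplanes, $Jw=d/\gamma-w/v$. Thus (5) holds and $\kappa=1/\gamma-1/v$. By Proposition 3, $\{s_i=s_j\}$ is a wall exactly when $\mathrm B(c_{ij},\kappa)$ holds.

*Statement 3.* Let $d\Lambda=e^{n(\bar x-m)^2/(2v)}d\rho$. The stated condition on $\bar X$ is equivalent to invariance of $\Lambda$ under translations along $\mathbf 1$. If it holds, then in the coordinates $(\bar x,\Pi x)$ the measure $\Lambda$ is a product with a Lebesgue factor. Both $t$ and $\mathcal A$ depend only on $\Pi x$, so every $\mathrm B(c,\kappa)$ holds. Hence $\mathcal L(\mathbf X)=\mathcal G_v$.

Conversely, suppose $\mathcal L(\mathbf X)=\mathcal G_v$. Fix the pair $(1,2)$ and $c\in\mathbb R$, and set
$$T=I_n+\tfrac c2(d\mathbf 1^T+\mathbf 1d^T)+M\mathbf 1\mathbf 1^T,\qquad K=(\gamma^{-1}T^{-1}-I_n/v)^{-1}.\tag{7}$$
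Choose $M$ so that $T\succ0$. For all small $\gamma>0$, we have $K\in\mathcal G_v$ and $c_{12}=c$. Thus $\mathrm B(c,\kappa)$ holds for all large $\kappa$. The integral in (1) is entire in $\kappa$, because $t$ is bounded on the support of its integrand. So $\mathrm B(c,\kappa)$ holds for all real $c$ and $\kappa$.

Differentiating at $c=0$ gives
$$\int_{\mathcal A}te^{-\kappa t^2}\,\partial_{\mathbf 1}G(x^\circ)\,d\Lambda=0\qquad(G\in C_c^1(\mathcal V),\ \kappa\in\mathbb R).$$
By the Stone–Weierstrass theorem, $te^{-\kappa t^2}$ may be replaced by any function in $C_c((0,\infty))$. Since $(t,x^\circ)$ are linear coordinates, $\Lambda|_{\mathcal A}$ is invariant along $\mathbf 1$. The permuted copies of $\mathcal A$ cover all points without ties, so $\Lambda$ is invariant. ∎

### C. Proof of Theorem 1

**Lemma 2.** Let the data be i.i.d. with atomless law $P$. If a pair has a wall with $c\ne0$, then $P$ is Gaussian.

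*Proof.* Relabel so that the pair is $(1,2)$. Restrict $\nu$ to $\{p:0<p_k-p_1<\varepsilon\text{ for all }k\ge3\}$, and take its image under $p\mapsto p_1$. The result is locally finite and translation invariant, so it is a multiple $\lambda(\varepsilon)$ of Lebesgue measure. By (2), it has density
$$\lambda_\varepsilon(u)=\int 1\{0<t<x_k-x_1^\circ<\varepsilon\ \ \forall k\ge3\}\;1\{|u-x_1^\circ|<|c|t\}\;\omega\,d\rho.$$
By Fatou's lemma, $\lambda_\varepsilon$ is lower semicontinuous. Therefore
$$\lambda_\varepsilon(u)=\lambda(\varepsilon)\text{ for a.e. }u,\qquad\lambda_\varepsilon(u)\le\lambda(\varepsilon)\text{ for every }u.\tag{8}$$

*Step 1: the absolutely continuous part.* Let $g$ be the density of the absolutely continuous part of $P$. By the Lebesgue differentiation theorem for measures, Lebesgue-almost every $u$ satisfies
$$|P-g(u)\,\mathrm{Leb}|\big([u-\varepsilon,u+\varepsilon]\big)=o(\varepsilon).$$
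At such a point, $\varepsilon^{-1}P(u+\varepsilon\,\cdot)$ converges to $g(u)\,\mathrm{Leb}$ in total variation on bounded sets. The $n$-fold products converge in the same sense.

Averaging $\lambda_\varepsilon$ over $(u,u+\varepsilon)$ gives
$$\lambda(\varepsilon)=\int\chi\Big(\frac{x-u\mathbf 1}{\varepsilon}\Big)\,\omega(x)\,d\rho(x),$$
where
$$\chi(x)=1\{0<t<x_k-x_1^\circ<1\ \ \forall k\ge3\}\cdot\mathrm{Leb}\big((0,1)\cap(x_1^\circ-|c|t,\,x_1^\circ+|c|t)\big).$$
The function $\chi$ is bounded, has bounded support, and has positive integral. Hence
$$\lim_{\varepsilon\downarrow0}\varepsilon^{-n}\lambda(\varepsilon)=g(u)^ne^{Q(u\mathbf 1)}\int\chi\,dx.$$
The left side does not depend on $u$. So, for some $C_0\ge0$,
$$\lambda(\varepsilon)=O(\varepsilon^n),\qquad g(u)=C_0e^{-Q(u\mathbf 1)/n}\quad\text{a.e.}\tag{9}$$

*Step 2: there is no singular part.* Fix a compact interval $\mathcal J_0$, and let $\omega_0>0$ be the minimum of $\omega$ on $\mathcal J_0^n$. Let $\mathcal J\subseteq\mathcal J_0$ be a closed interval of small length $3\ell$, with outer thirds $\mathcal J^-$ and $\mathcal J^+$. We claim that
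$$\min\{P(\mathcal J^-),P(\mathcal J^+)\}\le C_1\ell,\tag{10}$$
with $C_1$ independent of $\mathcal J$.

Fix an integer $M>1/|c|$, and split each outer third into $M$ equal intervals. Choose pieces $\mathcal B^\pm$ with $P(\mathcal B^\pm)\ge P(\mathcal J^\pm)/M$, and let $u$ be the midpoint of their centers. Consider the event that $x_1\in\mathcal B^-$, that $x_2,\dots,x_n\in\mathcal B^+$, and that $x_2<x_k$ for all $k\ge3$. On this event,
$$\ell/2\le t<x_k-x_1^\circ<3\ell\quad(k\ge3),\qquad|u-x_1^\circ|\le\frac{\ell}{2M}<|c|t.$$
Since $P$ is atomless, the event has probability $P(\mathcal B^-)P(\mathcal B^+)^{n-1}/(n-1)$. By (8) and (9),
$$\frac{\omega_0}{n-1}\,P(\mathcal B^-)P(\mathcal B^+)^{n-1}\le\lambda_{3\ell}(u)\le\lambda(3\ell)=O(\ell^n).$$
This proves (10).

Now delete the lighter outer third of $\mathcal J$, and repeat on the remaining closed interval. These intervals shrink to a point, which has zero mass. Thus
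$$P(\mathcal J)\le C_1\ell\sum_{k\ge0}(2/3)^k=C_1\,\mathrm{Leb}(\mathcal J).$$
So $P$ is absolutely continuous. By (9), its density is the exponential of a polynomial of degree at most two. Being integrable, it is Gaussian. ∎

We can now prove the equivalences.

*1) ⇒ 2).* If $K\in\mathcal L(\mathbf X)\setminus\mathcal E$, then $P=\mathcal N(m,v)$ by (4) and Lemma 2. Theorem 2 gives $K\in\mathcal G_v$.

*2) ⇒ 3).* For $K\in\mathcal E$, use Section V-A. For Gaussian data, the sample mean is independent of the residuals, so statements 3 and 2 of Theorem 2 apply.

*3) ⇒ 1).* This holds by definition. ∎

## VI. Conclusion

For at least three i.i.d. data points, the covariances found in [1] beyond $\mathcal E$ give a linear optimal decoder only when the data are Gaussian. For regular exchangeable data, the Gaussian regimes are the largest possible, and they are attained exactly when the sample mean is an independent Gaussian component. We have not classified the case $n=2$, nor exchangeable laws that are neither i.i.d. nor regular on some interval.

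## Appendix A: Proof of Proposition 1

(a) Put $s(\theta)=A^{-1}(K\theta-b)$. If $s(\theta)\in\mathcal H_\pi\cap\mathcal H_{\pi'}$, both permutations are optimal, so $F_\pi(\theta)=F_{\pi'}(\theta)$. The set of such $\theta$ has nonempty relative interior in the hyperplane $\{s_i=s_j\}$. Analyticity extends the equality to the whole hyperplane.

(b) Almost everywhere, $d^Tx>0$ on $\mathcal H_\pi$ and $d^Tx<0$ on $\mathcal H_{\pi'}$. Both sets have mass $1/n!$. Hence $F_\pi-F_{\pi'}$ is strictly increasing along each line in direction $d$. It vanishes where the line meets the wall, so it has the sign of $s_j-s_i$.

A permutation that does not sort $s(\theta)$ is therefore strictly improved by an adjacent transposition. The permutations that do sort $s(\theta)$ are connected by adjacent transpositions of equal scores, so they have equal values of $F$. They are exactly the maximizers. ∎

## Appendix B: Proof of Proposition 2

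Let $j$ immediately follow $i$ in $\pi$. Suppose that $\eta^Td>0$ and that $\eta^Tx\le0$ on $\mathcal H_{\pi'}$. We claim that, for each $\theta_0$,
$$F_\pi(\theta_0+T\eta)>F_{\pi'}(\theta_0+T\eta)\quad\text{for all large }T.\tag{11}$$

Let $\phi_T(x)=\exp((\theta_0+T\eta)^Tx-q(x))$. By exchangeability, the difference of the two sides of (11) is
$$\int_{\mathcal H_\pi}\big[\phi_T(x)-\phi_T(Sx)\big]\,d\rho.$$
Moreover,
$$\frac{\phi_T(x)}{\phi_T(Sx)}=\exp\Big(2t\,\big[(\theta_0+T\eta)^Td-d^TJx^\circ\big]\Big).$$

There is $\delta>0$ such that, for large $T$, the last square bracket is at least $1$ whenever $\|x\|\le\delta T$. On this part of $\mathcal H_\pi$, the integrand is at least $\phi_T(x)(1-e^{-2t})\ge0$. A fixed bounded subset of positive mass, on which $t$ is bounded away from zero, contributes at least $e^{-CT}$ for some constant $C$.

On the rest of $\mathcal H_\pi$, we have $\eta^TSx\le0$ and $\|Sx\|>\delta T$. Hence $\phi_T(Sx)\le e^{-\delta'T^2}$ there, for some $\delta'>0$ and all large $T$. The integral is therefore at least $e^{-CT}-e^{-\delta'T^2}$, which proves (11).

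Now let $w$ be normal to a wall. Taking $\theta_0$ on the wall in (11) shows that $w^T\eta\ne0$ for every $\eta$ as above.

Fix $k\ne i,j$, put $\zeta=(e_i+e_j)/2-e_k$, and let $\eta=d+\alpha\zeta$. Choose $\pi$ with $k$ after the pair if $\alpha\ge0$, and before the pair if $\alpha<0$. Then $\eta^Td=2$ and $\eta^Tx\le0$ on $\mathcal H_{\pi'}$. So $w^Td+\alpha\,w^T\zeta\ne0$ for every real $\alpha$.

This forces $w^Td\ne0$ and $w_k=(w_i+w_j)/2$ for every $k\ne i,j$. After scaling, $w=d+c\mathbf 1$. ∎

## Appendix C: Proof of Proposition 3

Write $x=p+tw$, where $p=x^\circ-ct\mathbf 1\in\mathcal V$. Let $\mu_\pi$ be the image under $x\mapsto p$ of the measure $e^{\beta t-q(x)}d\rho$ restricted to $\mathcal H_\pi$. For $\theta\in\mathcal T$,
$$F_\pi(\theta)=\int e^{\theta^Tp}\,d\mu_\pi(p).$$
As $\theta$ ranges over $\mathcal T$, its restriction to $\mathcal V$ ranges over all linear functionals. By uniqueness of Laplace transforms, $\mathcal T$ is a wall if and only if $\mu_\pi=\mu_{\pi'}$ whenever $j$ immediately follows $i$ in $\pi$.

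The ordering of the coordinates of $p$ identifies the pair $\{\pi,\pi'\}$. So these equalities are equivalent to $\sum\mu_\pi=\sum\mu_{\pi'}$, with both sums over such $\pi$. Next,
$$\beta t-q(x)=-q(p)-t\,a(p)-t^2q(w).$$
Absorb $e^{-q(p)}$ into the test function, and apply $S$ in the second sum. With $p_\pm=x^\circ\pm ct\mathbf 1$, the wall condition becomes
$$\int_{\mathcal A}g(p_-)\,e^{-ta(p_-)-t^2q(w)}\,d\rho=\int_{\mathcal A}g(p_+)\,e^{ta(p_+)-t^2q(w)}\,d\rho\quad\text{for all }g\in C_c(\mathcal V).\tag{12}$$
On $\mathcal A$ we have $t<r(x^\circ+s\mathbf 1)$ for every $s$. Hence both integrands have bounded support. The same inequality shows that $\nu$ is locally finite.

(a) Let $c=0$. If $a\equiv0$, then (12) holds. Conversely, take $g=a\psi$ in (12), with $0\le\psi\in C_c(\mathcal V)$. This gives $a(x^\circ)=0$ almost everywhere on $\mathcal A$. By exchangeability, for almost every $x$ the same equality holds at every rearrangement of $x$ that lies in $\mathcal A$.

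Exchanging two coordinates outside $\{i,j\}$ shows that their coefficients in $a$ agree. Thus
$$a(x^\circ)=a_0+a_1(x_i+x_j)+a_2\bar x.$$
Place the two smallest entries in positions $i,j$, and then the two largest. Since $n\ge3$ and there are no ties, this gives $a_1=0$. Since $\bar X$ is not constant, $a_2=a_0=0$.

(b) Let $c\ne0$. Taylor's formula at $p_\pm$ gives
$$Q(x^\circ)=Q(p_\pm)\pm t\,a(p_\pm)-\tfrac12ct^2\,w^TJ\mathbf 1.$$
Therefore
$$Q(p_\pm)\pm t\,a(p_\pm)-t^2q(w)=Q(x^\circ)-\kappa t^2,$$
and the substitution $g=Ge^Q$ turns (12) into (1).

For $G\in C_c^1(\mathcal V)$, identity (1) says that $\int\partial_{\mathbf 1}G\,d\nu=0$. Applied to the translates of $G$, it shows that $\int G(p+s\mathbf 1)\,d\nu(p)$ is constant in $s$. Finally, $\nu\ne0$ because $\rho(\mathcal A)>0$. ∎

## Appendix D: Proof of Proposition 5

We will construct a positive, nonconstant, periodic $C^1$ function $\varphi$ with
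$$\int_{\mathbb R}\operatorname{sgn}(s)\,e^{-s^2/4}\,\varphi(u-s)\,\varphi(u+2s)\,ds=0\quad\text{for all }u.\tag{13}$$

*Reduction to (13).* Write $x=(u-s,u+2s)$, and define $M\succ0$ by $x^TMx/2=u^2+s^2/4$. Choose $\delta>0$ with $J=M-\delta I_2\succ0$. Let the data be i.i.d. with density proportional to $e^{-\delta\xi^2/2}\varphi(\xi)$, which is not Gaussian. Then $F_{(1,2)}(\theta)-F_{(2,1)}(\theta)$ is a positive multiple of
$$\iint\operatorname{sgn}(s)\,e^{(\theta_1+\theta_2)u+(2\theta_2-\theta_1)s-u^2-s^2/4}\,\varphi(u-s)\,\varphi(u+2s)\,ds\,du.$$
For fixed $\theta_1+\theta_2$, this is strictly increasing in $2\theta_2-\theta_1$. By (13), it vanishes when $2\theta_2=\theta_1$. So the optimal decoder sorts $(\theta_1,2\theta_2)$. Since $J_{11}-J_{22}=2/3$, we have $K\notin\mathcal E$.

*Fourier form.* Let
$$D(\xi)=\frac12\int_0^\infty e^{-s^2/4}\sin(\xi s)\,ds$$
be Dawson's function. It is odd, positive on $(0,\infty)$, and satisfies $D'=1-2\xi D$. Integration by parts gives $\xi D(\xi)\to1/2$ as $\xi\to\infty$, and $|D^{(r)}(\xi)|\le C_r(1+|\xi|)^{-r-1}$ for each $r\ge0$.

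We seek $\varphi(u)=1+\sum_{k\ne0}h_ke^{\mathrm ik\alpha u}$, with $\alpha>0$ and real $h_k=h_{-k}$. Put $\Delta(\xi)=D(2\xi)-D(\xi)$. The left side of (13) equals $4\mathrm i\sum_k\Psi_ke^{\mathrm ik\alpha u}$, where $\Psi_{-k}=-\Psi_k$ and, for $k\ge1$,
$$\Psi_k(\alpha,h)=\Delta(k\alpha)\,h_k+\sum_{\substack{l+l'=k\\ l,l'\ne0}}D\big((2l'-l)\alpha\big)\,h_lh_{l'}.$$

Let $\mathcal S_r$ be the space of real sequences with norm $\sum_{k\ge1}k^r|h_k|$. For $k=l+l'$ and $N=2l'-l$, we have $k=3l'-N=(3l+N)/2$. Thus $|k|\le3\min(|l|,|l'|)(1+|N|)$. Also $|k|\le2\max(|l|,|l'|)$, so
$$\frac{k^2}{1+|N|}\le6\,|l|\,|l'|.$$
The function $D(N\alpha)$ and each of its $\alpha$-derivatives are $O(1/(1+|N|))$, locally uniformly in $\alpha>0$. Hence $\Psi:(0,\infty)\times\mathcal S_1\to\mathcal S_2$ is smooth, and $\Psi(\alpha,0)=0$.

*Bifurcation.* We use the Crandall–Rabinowitz theorem [9, Theorem 1.7] in the following form. Let $\Psi$ be a $C^2$ map between Banach spaces, depending on a real parameter, with $\Psi(\alpha,0)=0$. Suppose that $L=\partial_h\Psi(\alpha_0,0)$ has a one-dimensional kernel spanned by $e$ and a closed range of codimension one. Suppose also that $\partial_\alpha\partial_h\Psi(\alpha_0,0)e$ is not in that range. Then every neighborhood of $(\alpha_0,0)$ contains a zero of $\Psi$ with $h\ne0$.

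At any positive critical point of $D$, we have $D''=-2D<0$. Since $D$ vanishes at $0$ and at infinity, it has exactly one such point $\xi_*$. It follows that $\Delta>0$ on $(0,\xi_*/2]$ and $\Delta<0$ on $[\xi_*,\infty)$. On $[\xi_*/2,\xi_*]$, we have $\Delta'(\xi)=2D'(2\xi)-D'(\xi)<0$. So $\Delta$ has a unique positive zero $\alpha_0$, and this zero is simple.

The operator $L$ is diagonal, with entries $\Delta(k\alpha_0)$. They vanish only at $k=1$, and $k\Delta(k\alpha_0)\to-1/(4\alpha_0)$. Its kernel is therefore spanned by the first unit sequence $e$, and its range is $\{g\in\mathcal S_2:g_1=0\}$. The vector $\partial_\alpha\partial_h\Psi(\alpha_0,0)e=\Delta'(\alpha_0)e$ lies outside this range.

The theorem gives solutions with $h\ne0$ arbitrarily small in $\mathcal S_1$. For small $h$, the function $\varphi$ is positive, nonconstant, periodic and $C^1$, and it satisfies (13). ∎

## References

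[1] M. Jeong, A. Dytso, M. Cardone, and H. V. Poor, "Recovering data permutations from noisy observations: The linear regime," *IEEE J. Sel. Areas Inf. Theory*, 2020; arXiv:2005.07812.

[2] M. Jeong, A. Dytso, M. Cardone, and H. V. Poor, "Recovering structure of noisy data through hypothesis testing," in *Proc. IEEE ISIT*, 2020.

[3] M. Jeong, A. Dytso, and M. Cardone, "Retrieving data permutations from noisy observations: High and low noise asymptotics," arXiv:2105.03015, 2021.

[4] M. Jeong, A. Dytso, and M. Cardone, "Ranking recovery under privacy considerations," *Trans. Mach. Learn. Res.*, 2022.

[5] S. Portnoy, "Maximizing the probability of correctly ordering random variables using linear predictors," *J. Multivariate Anal.*, vol. 12, 1982.

[6] K. Nomakuchi and T. Sakata, "Characterization of conditional covariance and unified theory in the problem of ordering random variables," *Ann. Inst. Statist. Math.*, vol. 40, 1988.

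[7] L. P. Barnes, A. Dytso, J. Liu, and H. V. Poor, "$L^1$ estimation: On the optimality of linear estimators," arXiv:2309.09129, 2023.

[8] M. L. Eaton, "Some optimum properties of ranking procedures," *Ann. Math. Statist.*, vol. 38, 1967.

[9] M. G. Crandall and P. H. Rabinowitz, "Bifurcation from simple eigenvalues," *J. Funct. Anal.*, vol. 8, 1971.
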